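\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\IR}{\mathrm{IR}}
\DeclareMathOperator{\ri}{ri}

\title{How much correlation can a polyhedral regularizer tolerate?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A polyhedral regularizer, such as Lasso, Fused Lasso or SLOPE, has its own family of low-dimensional patterns, and it recovers a pattern reliably only under an irrepresentability condition. Hejn\'y, Wallin, Bogdan and Kos showed that Fused Lasso can be redesigned so that all its patterns satisfy this condition when the covariance of the regressors is the identity. We ask how far such redesign can go if both the penalty and its patterns may be chosen freely. We prove that every polyhedral regularizer on $\R^p$ fails at some pattern of dimension at most $s$ for a covariance within distance $3/\sqrt{s+1}$ of the identity. Under a Gaussian design, it needs at least of order $s^2\log(ep/s)$ observations to satisfy the condition at all such patterns. Lasso matches both bounds up to absolute constants.

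Richer pattern families pay more. For a regularizer with $N$ linear pieces to recover all its patterns, the distance must be $O(p^{-1/2}N^{-1/p})$ and the sample size at least of order $p^2N^{2/p}$. These rates are attained over the whole range between Lasso and SLOPE. In particular, the best strictly decreasing SLOPE weights need of order $p^4$ observations.
\end{abstract}

\section{Introduction}

Let $y=X\beta^0+\varepsilon$ be a linear model with $n$ observations and $p\ge2$ regressors. We study the estimators
\begin{equation}\label{estimator}
\hat\beta\in\underset{\beta\in\R^p}{\operatorname{argmin}}\ \frac12|y-X\beta|^2+\lambda f(\beta),
\qquad f(\beta)=\max\{\langle v_1,\beta\rangle,\dots,\langle v_N,\beta\rangle\},
\end{equation}
where $v_1,\dots,v_N$ are the vertices of a polytope with the origin in its interior. We call such an $f$ a \emph{polyhedral regularizer}. Every polyhedral norm is one. The \emph{pattern} of $\beta$ is the set of indices attaining the maximum, and the \emph{dimension} of a pattern is that of the span of all vectors sharing it. Lasso has $N=2^p$, and its patterns are sign vectors. SLOPE has $N=2^pp!$, and its patterns also record the ranks and ties of the absolute values.

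Hejn\'y, Wallin, Bogdan and Kos \cite{HWBK} computed the limiting probability that $\hat\beta$ has the pattern of $\beta^0$, for fixed $p$ and $\lambda=\alpha\sqrt n$. It tends to one as $\alpha\to\infty$ exactly when the covariance $C$ of the regressors satisfies an irrepresentability condition. They found that Fused Lasso misses some of its own patterns even for $C=\Id$, and that concave weights repair this. The penalty can thus be designed for the recovery of its own patterns. It is natural to ask how robust such a construction can be, and whether some polytope is much more robust than the cube that defines Lasso.

\begin{definition}
For $1\le s\le p-1$, we say that $\IR_s(C)$ holds if the irrepresentability condition (\ref{IC}) holds for $C$ at every pattern of dimension at most $s$. The \emph{tolerance} of $f$ is
\[
t_s(f)=\sup\{t\in[0,1]:\ \IR_s(C)\text{ holds for all symmetric }C\text{ with }\|C-\Id\|<t\}.
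\]
\end{definition}

Here $\|\cdot\|$ is the operator norm. The condition is invariant under rescaling of $C$, so tolerance $t$ covers all condition numbers below $(1+t)/(1-t)$. It is automatic at patterns of dimension $p$, so $s=p-1$ means all patterns.

Our main results bound the tolerance (Theorem \ref{thm fixed}) and the sample size at which a Gaussian design satisfies $\IR_s$ (Theorem \ref{thm gaussian}). For every polyhedral regularizer they give
\[
\begin{array}{l|cc}
 & \text{tolerance} & \text{sample size}\\ \hline
\text{patterns of dimension}\le s & <3/\sqrt{s+1} & \ge c\,s^2\log(ep/s)\\
\text{all patterns} & \le\sqrt{2\pi e/p}\;N^{-1/p} & \ge c\,p^2N^{2/p}
\end{array}
\]
with an absolute constant $c>0$. Up to constants, Lasso attains the first row, and sums of SLOPE norms attain the second for all orders of $N^{1/p}$ between $1$ and $p$. No symmetry or separability of $f$ is assumed.

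Earlier work studies irrepresentability for a given family of patterns. For Lasso, see \cite{ZY} and the threshold $2s\log(p-s)$ of \cite{W} for one fixed sign vector. The square-root barrier is familiar in sparse recovery: $1/\sqrt{s+1}$ is the sharp restricted isometry constant for orthogonal matching pursuit \cite{Mo}, and a quadratic cost of uniform $\ell_\infty$ recovery is shown in \cite{CLTZ}. General forms of the condition are given in \cite{VGFP,GSST}, and \cite{VGFP} includes a sufficient sample size for a fixed pattern of the $\ell_\infty$ norm. SLOPE is treated in \cite{B+}, and stability margins for atomic norms in \cite{GKNW}. The lower bounds for general convex penalties in \cite{Be,CM} concern estimation or prediction error. We know of no previous bound that holds for all pattern families at once.

Our proofs use the dissection of a polytope along flags of faces, due to Rogers \cite{R}; see also \cite{K}. Two auxiliary Gaussian inequalities are proved in Appendix \ref{appendix}. Throughout, $|\cdot|$ is the Euclidean norm, and $c,K$ are positive absolute constants that may change from line to line. We write $g$ for a standard Gaussian vector in the space under discussion and $\gamma$ for its law.

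\section{Patterns and irrepresentability}

\subsection{Centers and steps}

We identify a pattern with the closure $\sigma$ of the set of vectors having it. These closures are the normal cones of the polytope $\partial f(0)$ \cite[Theorem 3.2]{GSST}. They are pointed, and exactly $N$ of them have dimension $p$. Let $U_\sigma=\operatorname{span}\sigma$ be the pattern space, $P_\sigma$ the orthogonal projection onto it, and $F_\sigma=\partial f(\beta)$ for $\beta\in\ri\sigma$. We write $\rho\le\sigma$ if $\rho$ is a face of $\sigma$, or equivalently $F_\rho\supset F_\sigma$. The affine hull of $F_\sigma$ is $\mu_\sigma+U_\sigma^\perp$ for a unique $\mu_\sigma\in U_\sigma$, which we call the \emph{center}. It is the model vector of \cite{VGFP}. If $\rho\le\sigma$, then $\mu_\rho=P_\rho\mu_\sigma$. For $\sigma\neq\{0\}$ the center is nonzero, and we put $u_\sigma=\mu_\sigma/|\mu_\sigma|$.

A \emph{step} $\rho\lessdot\tau$ is a pair $\rho\le\tau$ with $\dim\tau=\dim\rho+1$. Let $\xi_{\rho\tau}\in U_\tau$ be the inner unit normal of $\tau$ at its facet $\rho$. The \emph{height} $h_{\rho\tau}\in\R$ of the step is defined by
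\[
\mu_\tau=\mu_\rho+h_{\rho\tau}\,\xi_{\rho\tau}.
\]
The facets of $F_\rho$ are the faces $F_\tau$ with $\rho\lessdot\tau$. Within its affine hull, $F_\rho$ is therefore given by the inequalities $\langle\xi_{\rho\tau},\cdot\rangle\le h_{\rho\tau}$.

The irrepresentability condition at $\rho$ reads
\begin{equation}\label{IC}
CU_\rho\cap\ri F_\rho\neq\emptyset .
\end{equation}
If $C$ is positive definite on $U_\rho$, let $\nu_\rho\in U_\rho$ solve $P_\rho C\nu_\rho=\mu_\rho$. Then (\ref{IC}) says that $C\nu_\rho\in\ri F_\rho$, that is,
\begin{equation}\label{slack}
\langle\xi_{\rho\tau},C\nu_\rho\rangle<h_{\rho\tau}\qquad\text{for all steps }\rho\lessdot\tau .
\end{equation}

By \cite[Section 3.3]{HWBK}, the limiting recovery probability is the mass of $F_\rho$ under a nondegenerate Gaussian law on its affine hull with mean $C\nu_\rho$. It is thus at most $1/2$ when (\ref{IC}) fails. In finite samples the relevant matrix is $C_n=X^TX/n$. If $C_nU_\rho$ misses $F_\rho$ and the noise is symmetric, the recovery probability is at most $1/2$, whatever the signal strength and the tuning \cite[Section 4]{GSST}.

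\subsection{A formula for the tolerance}

\begin{lemma}\label{dual}
Suppose $C$ is positive definite on all pattern spaces of dimension at most $s+1$. Then $\IR_s(C)$ holds if and only if $\nu_\tau\in\ri\tau$ whenever $\dim\tau\le s+1$.
\end{lemma}
\begin{proof}
Fix a step $\rho\lessdot\tau$ with normal $\xi$. Let $S$ be the compression of $C$ to $U_\tau$, and $b=h_{\rho\tau}-\langle\xi,C\nu_\rho\rangle$. Then $S(\nu_\tau-\nu_\rho)=b\xi$, so $\langle\xi,\nu_\tau\rangle=b\langle\xi,S^{-1}\xi\rangle$ has the sign of $b$.
\end{proof}

In particular, $\IR_s(\Id)$ means that all steps with $\dim\rho\le s$ have positive height, and then
\begin{equation}\label{centered}
\mu_\rho\in\ri F_\rho\ \text{ for }\dim\rho\le s,\qquad \mu_\tau\in\ri\tau\ \text{ for }\dim\tau\le s+1 .
\end{equation}
For $s=p-1$, such polytopes are called \emph{perfectly centered}, and the equivalence of the two properties is known \cite{Br,FW}.

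\begin{proposition}\label{formula}
If $\IR_s(\Id)$ holds, then
\[
t_s(f)=\min\{h_{\rho\tau}/|\mu_\tau|:\ \rho\lessdot\tau,\ \dim\rho\le s\}.
\]
Moreover, $\IR_s(C)$ holds as soon as the compression of $C-\Id$ to each pattern space of dimension at most $s+1$ has norm less than $t_s(f)$.
\end{proposition}
\begin{proof}
Let $t$ be the minimum. If the compression to $U_\tau$ has norm less than $t$, then $|\mu_\tau-\nu_\tau|<t|\nu_\tau|$. The angle between $\mu_\tau$ and $\nu_\tau$ is thus less than $\arcsin t$. The angle between $\mu_\tau\in\ri\tau$ and each facet hyperplane of $\tau$ is at least $\arcsin t$. So $\nu_\tau\in\ri\tau$, and Lemma \ref{dual} applies.

Conversely, the ratio equals $1$ only for $\rho=\{0\}$, so a minimizing step has $\rho\neq\{0\}$ and $t<1$. The vector $x=\mu_\rho|\mu_\tau|^2/|\mu_\rho|^2$ satisfies $|\mu_\tau-x|=t|x|$. Choose a reflection $R$ with $tRx=\mu_\tau-x$, and put $C=\Id+tR$. Then $\nu_\rho=x$ and $C\nu_\rho=\mu_\tau$, which violates (\ref{slack}).
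\end{proof}

\section{Limits of pattern recovery}

\subsection{Fixed covariance}

\begin{theorem}\label{thm fixed}
For every polyhedral regularizer and every $1\le s\le p-1$,
\[
t_s(f)<\frac{3}{\sqrt{s+1}},\qquad\qquad t_{p-1}(f)\le\sqrt{\frac{2\pi e}{p}}\;N^{-1/p}.
\]
\end{theorem}
\begin{proof}
Assume $t=t_s(f)>0$, and let $\sigma$ be a pattern of dimension $k=s+1$. A \emph{flag} of $\sigma$ is a chain $\{0\}=\tau_0\lessdot\dots\lessdot\tau_k=\sigma$. There are at least $k!$ flags, because a pointed cone of dimension $j$ has at least $j$ facets. Write $u_j=u_{\tau_j}$. By (\ref{centered}), the cones generated by $u_1,\dots,u_k$, one for each flag, form a barycentric subdivision of $\sigma$. The normals of the steps of a flag are orthonormal, and the matrix $(u_1,\dots,u_k)$ is triangular in this basis. Proposition \ref{formula} gives, with $q=\sqrt{1-t^2}$,
\[
|\det(u_1,\dots,u_k)|\ge t^k,\qquad \langle u_i,u_j\rangle=|\mu_{\tau_i}|/|\mu_{\tau_j}|\le q^{\,j-i}\quad(i\le j).
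\]

For $k=p$ we get at least $Np!$ simplices $\operatorname{conv}(0,u_1,\dots,u_p)$ in the unit ball. They have disjoint interiors, and each has volume at least $t^p/p!$. The ball has volume at most $(2\pi e/p)^{p/2}$, which proves the second bound.

For the first bound, the Gaussian measure in $U_\sigma$ of the cone of a flag is at least
\[
(2\pi)^{-k/2}\,t^k\int_{\R_+^k}e^{-Q(z)/2}\,dz,\qquad Q(z)=\Big|\sum_jz_ju_j\Big|^2 .
\]
Let $Z$ have independent exponential coordinates with mean $t/2$, and let $\varphi$ be its density. Then
\[
\E Q(Z)=\frac{t^2}{4}\Big(k+\sum_{i,j}\langle u_i,u_j\rangle\Big)\le\frac{t^2}{4}\cdot\frac{2k}{1-q}\le k .
\]
By Jensen's inequality, the integral equals $\E[e^{-Q(Z)/2}/\varphi(Z)]\ge e^{-k/2}(et/2)^k$. Summing over flags and using $k!\ge(k/e)^k$ gives $kt^2\le\sqrt{8\pi e}<9$.
\end{proof}

\subsection{Gaussian design}

The perturbation in Theorem \ref{thm fixed} is chosen against the penalty. The next result shows that sampling fluctuations are enough to defeat it, even if the penalty is adapted to the population covariance.

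\begin{theorem}\label{thm gaussian}
Let $X$ have independent $\mathcal N(0,\Sigma)$ rows, with $\Sigma$ positive definite. Let $f$ be a polyhedral regularizer, which may depend on $n$, $s$ and $\Sigma$ but not on $X$. Suppose that $1\le s\le\min\{n,p-1\}$ and $\PP[\IR_s(C_n)]\ge3/4$. Then
\begin{itemize}
\item[i)] $n\ge c\,s^2\log(ep/s)$;
\item[ii)] if $s=p-1$, then $n\ge c\,p^2N^{2/p}$.
\end{itemize}
\end{theorem}

The proof compares two counts. Irrepresentability forces the normalized centers into a small number of balls, while the geometry of the polytope limits how many centers one ball can hold.

For the rest of this section we assume the hypotheses of the theorem. Replacing $X$ by $X\Sigma^{-1/2}$ and $f$ by $f\circ\Sigma^{-1/2}$, we take $\Sigma=\Id$. We use two standard bounds \cite{DS}. In $\R^j$ we have $\PP[|g|>\sqrt j+x]\le e^{-x^2/2}$. The singular values of an $n\times j$ standard Gaussian matrix lie within $\sqrt j+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$.

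\begin{lemma}\label{single}
Let $1\le\dim\rho\le s$. Then $h_{\rho\tau}\ge|\mu_\rho|/(5\sqrt n)$ for every step $\rho\lessdot\tau$, so (\ref{centered}) holds. Moreover, in $U_\rho^\perp$,
\[
\gamma\big(\alpha(F_\rho-\mu_\rho)/|\mu_\rho|\big)\ge1/2\qquad\text{for }\alpha\ge2\sqrt n .
\]
\end{lemma}
\begin{proof}
Given the restriction of $X$ to $U_\rho$, the vector $C_n\nu_\rho-\mu_\rho$ is centered Gaussian on $U_\rho^\perp$, with variance $|X\nu_\rho|^2/n^2=\langle\mu_\rho,\nu_\rho\rangle/n$ in each direction. By the usual formula for an inverse Wishart matrix, it has the law of $|\mu_\rho|g/\chi$, where $\chi^2$ is independent of $g$ and chi-squared with $n-\dim\rho+1$ degrees of freedom. Markov's inequality gives $\PP[\chi\le2\sqrt n]\ge3/4$.

Since (\ref{slack}) holds with probability at least $3/4$, each height $h=h_{\rho\tau}$ is positive and satisfies $\frac34\,\PP[g_1\ge2\sqrt n\,h/|\mu_\rho|]\le\frac14$. Thus $2\sqrt n\,h/|\mu_\rho|\ge0.4$. Steps from $\{0\}$ have positive height because $0$ is interior to $\partial f(0)$. Finally, with probability at least $1/2$ we have both $\chi\le2\sqrt n$ and $|\mu_\rho|g/\chi\in F_\rho-\mu_\rho$. This set is convex and contains $0$, which gives the last claim.
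\end{proof}

\subsection{Covering the centers}

We need a Sudakov bound for quadratic forms, proved in Appendix \ref{appendix}.

\begin{lemma}\label{chaos}
Let $T_1,\dots,T_M$ be symmetric matrices of trace zero, with Frobenius norms $\|T_a\|_F\le1$ and $\|T_a-T_b\|_F\ge\eta>0$ for $a\ne b$. If $4\le M\le e^{n/33}$, then
\[
\PP\Big[\max_a\sqrt n\operatorname{tr}(C_nT_a)\ge\tfrac18\eta\sqrt{\log M}-6\Big]\ge\tfrac34 .
\]
\end{lemma}

Fix an integer $k$ with $1\le k\le s$, to be chosen later. For $t>0$ put
\[
\mathcal U(t)=\{u_\rho:\ 1\le\dim\rho\le k,\ h_{\rho\tau}\le t|\mu_\rho|\text{ for some step }\rho\lessdot\tau\}.
\]

\begin{lemma}\label{cover}
For every real $m\ge\max\{k,2\}$, the set $\mathcal U(t)$ can be covered by at most $e^{2m}$ balls of radius $K(t\sqrt{n/m}+\sqrt{m/n})$.
\end{lemma}
\begin{proof}
We may assume $m\le n/66$, since otherwise one ball suffices. We may also assume $t\sqrt n\ge1/5$, since otherwise $\mathcal U(t)$ is empty. To each step in the definition of $\mathcal U(t)$ attach $T=(\xi u^T+u\xi^T)/2$, where $\xi=\xi_{\rho\tau}$ and $u=u_\rho$ are orthogonal unit vectors. Let $S$ be the compression of $C_n$ to $U_\rho$. Condition (\ref{slack}) implies
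\begin{equation}\label{linear}
\sqrt n\operatorname{tr}(C_nT)+R<t\sqrt n,\qquad R=n^{-1/2}\langle X\xi,X(S^{-1}u-u)\rangle .
\end{equation}
Given the restriction of $X$ to $U_\rho$, the remainder $R$ is centered Gaussian with standard deviation $|(S^{-1/2}-S^{1/2})u|$. Outside an event of probability $2e^{-9m/2}$, the eigenvalues of $S^{1/2}$ are within $4\sqrt{m/n}<1/2$ of $1$, and this standard deviation is at most $12\sqrt{m/n}$. Hence $\PP[|R|>36m/\sqrt n]\le4e^{-9m/2}$.

Suppose that $M=\lceil e^m\rceil\le e^{2m}$ of the matrices $T$ are $\eta$-separated. With probability at least $3/4$, all their remainders obey $|R|\le36m/\sqrt n$. This event, the event of Lemma \ref{chaos} and $\IR_s(C_n)$ occur together with positive probability. So (\ref{linear}) gives
\[
\eta\sqrt m/8<t\sqrt n+6+36m/\sqrt n\le31t\sqrt n+36m/\sqrt n .
\]
This is false for $\eta=288(t\sqrt{n/m}+\sqrt{m/n})$. For this $\eta$, the matrices therefore have an $\eta$-net of fewer than $e^m$ of their own members.

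It remains to show that $\|T-T'\|_F\le\eta$ puts $u'$ within $4\eta$ of one of $\pm u,\pm\xi$. Write $u'=a\xi+bu+w$ with $w\perp\xi,u$. From $u'=2T'\xi'$ we get $|w|\le2\eta$, and from $\langle u',T'u'\rangle=0$ we get $|ab|\le\eta$. By symmetry assume $|a|\le|b|$. The squared distance from $u'$ to $\{\pm u\}$ is $2-2|b|\le2(a^2+|w|^2)$. If $|w|^2\le1/2$, then $|b|\ge1/2$ and $|a|\le2\eta$. Otherwise $|a|\le|w|\le2\eta$. In both cases the distance is at most $4\eta$. Since $4e^m\le e^{2m}$, we are done.
\end{proof}

\subsection{Counting patterns}

The heights may vary widely over the polytope, so we measure them locally. For a pattern $\sigma\ne\{0\}$ and an integer $i\ge1$, define the \emph{scale}
\[
\delta_i(\sigma)=\min\Big\{\frac14,\ \min_{\rho\lessdot\tau,\ \dim\rho\le k}\frac{\max\{\sqrt i\,h_{\rho\tau},\ \frac12|\mu_\rho-\mu_\sigma|\}}{|\mu_\sigma|}\Big\}.
\]
At this scale, $\sigma$ is close to a low step, but not to a much lower one. The next lemma turns the second property into a bound on Gaussian measure. It is a local Gaussian version of Rogers' volume bound and is proved in Appendix \ref{appendix}.

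\begin{lemma}\label{rogers}
Let $G$ be a polyhedron with $0$ in its interior. For a face $F$, let $x_F$ be the projection of $0$ onto its affine hull, and let $\Pi_F$ be the projection onto the linear space orthogonal to $F$. Let $i\ge1$ be an integer and $B,D>0$. Suppose that:
\begin{itemize}
\item[1.] $x_F\in\ri F$ for all faces of codimension at most $i$;
\item[2.] if $F$ has codimension less than $i$ and $|x_F|<D$, then $|x_{F'}-x_F|\ge D/\sqrt i$ for every facet $F'$ of $F$;
\item[3.] with probability at least $1/2$, $|\Pi_Fg|\le B$ for all faces of codimension at most $i$.
\end{itemize}
Then $\gamma(aG)\ge3^{-i}$ for all $a\ge(B+\sqrt i)/D$.
\end{lemma}

\begin{lemma}\label{scale}
Let $1\le i\le2n$, and let $\sigma$ have dimension $j$ with $1\le j\le k+1$.
\begin{itemize}
\item[a)] $\delta_i(\sigma)\ge\frac1{10}\sqrt{i/n}$.
\item[b)] For $\delta>0$ and $m\ge\max\{k,2\}$, the points $u_\sigma$ with $\delta_i(\sigma)\le\delta$ can be covered by at most $e^{2m}$ balls of radius $K(\delta+\delta\sqrt{n/(im)}+\sqrt{m/n})$.
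\item[c)] In $U_\sigma$, we have $\gamma(\sigma-\alpha u_\sigma)\ge3^{-i}$ for $\alpha\ge(\sqrt{2j}+\sqrt i)/\delta_i(\sigma)$.
\item[d)] Suppose $j+i\le k$, and that with probability at least $1/2$ we have $|P_\tau g|\le B$ for all $\tau\ge\sigma$ of dimension $j+i$. Then, in $U_\sigma^\perp$, we have $\gamma(\alpha(F_\sigma-\mu_\sigma)/|\mu_\sigma|)\ge3^{-i}$ for $\alpha\ge(B+\sqrt i)/\delta_i(\sigma)$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $D=\delta_i(\sigma)|\mu_\sigma|$. If $\delta_i(\sigma)<1/4$, a minimizing step has $h_{\rho\tau}\le D/\sqrt i$ and $|\mu_\rho-\mu_\sigma|\le2D<|\mu_\sigma|/2$. Hence
\[
u_\rho\in\mathcal U\big(2\delta_i(\sigma)/\sqrt i\big),\qquad |u_\rho-u_\sigma|\le4\delta_i(\sigma).
\]
Lemmas \ref{single} and \ref{cover} now give a) and b). The remaining cases, $\delta_i(\sigma)=1/4$ in a) and $\delta\ge1/4$ in b), are trivial.

Next, consider a step with $\dim\rho\le k$ such that $\mu_\rho$ or $\mu_\tau$ is at distance less than $D$ from $\mu_\sigma$. Its height is at least $D/\sqrt i$. Otherwise we would also have $|\mu_\rho-\mu_\sigma|<2D$, contradicting the definition of the scale.

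Apply Lemma \ref{rogers} to $G=\sigma-\mu_\sigma$ for c), and to $G=F_\sigma-\mu_\sigma$ for d). The points $x_F$ are $\mu_\tau-\mu_\sigma$, with $\tau\le\sigma$ and $\tau\ge\sigma$ respectively. Condition 1 is (\ref{centered}), and condition 2 was just checked. In c), condition 3 holds with $B=\sqrt{2j}$ by Markov's inequality. In d) it holds because $\Pi_F=P_\tau-P_\sigma$, and every pattern of dimension at most $j+i$ is a face of one of dimension $j+i$.
\end{proof}

Call a pattern $\sigma$ of dimension $j$ \emph{$(i,m)$-poor} if the hypothesis of d) holds with $B=3\sqrt m$. Informally, the patterns $i$ levels above it point in few directions.

\begin{lemma}\label{count}
There is an absolute constant $K_0\ge1$ such that, for $1\le j\le k$:
\begin{itemize}
\item[a)] there are at most $e^{K_0n}$ patterns of dimension $j$;
\item[b)] if $j+i\le k$, $m\ge\max\{k,2\}$ and $im\ge n$, at most $e^{K_0m}$ of them are $(i,m)$-poor.
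\end{itemize}
\end{lemma}
\begin{proof}
Let $A_\sigma=\bigcup_{a>0}(\ri\sigma+aF_\sigma)$. We first show that these sets are disjoint for distinct patterns of dimension $j$. If $z=x+aw$ with $x\in\sigma$ and $w\in F_\sigma$, then $x$ is the proximal point $\operatorname{Prox}_{af}(z)$. Since $\mu_\sigma\in F_\sigma$, we also have
\[
z=(x-b\mu_\sigma)+(aw+b\mu_\sigma)\in\sigma+(a+b)F_\sigma
\]
as long as $b\ge0$ and $x-b\mu_\sigma\in\sigma$. When this point reaches a proper face of $\sigma$, we repeat the argument in that face. Hence $\operatorname{Prox}_{a'f}(z)\in\sigma$ for all $a'\ge a$; compare the agglomerative paths in \cite{Ba}. So if $A_\sigma$ and $A_{\sigma'}$ meet, one pattern is a face of the other, and equal dimensions force $\sigma=\sigma'$.

Split $g$ into its independent components in $U_\sigma$ and $U_\sigma^\perp$. This gives
\[
\gamma(A_\sigma-2\alpha u_\sigma)\ge\gamma(\sigma-\alpha u_\sigma)\cdot\gamma\big(\alpha(F_\sigma-\mu_\sigma)/|\mu_\sigma|\big).
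\]
The right side is at least $9^{-k}$ in each of two cases. The first is $\alpha\ge25\sqrt n$, by Lemma \ref{single} and Lemma \ref{scale} a), c) with $j$ in place of $i$. The second is that $\sigma$ is $(i,m)$-poor and $\alpha\ge4\sqrt m/\delta_i(\sigma)$, by Lemma \ref{scale} c), d).

The Cauchy--Schwarz inequality, applied to the likelihood ratio, gives
\[
\gamma(A-z)\ge\gamma(A-z')^2e^{-|z-z'|^2}.
\]
By disjointness, in either case a ball of radius $R$ contains the point $2\alpha u_\sigma$ for at most $81^ke^{R^2}$ patterns $\sigma$. Taking $\alpha=25\sqrt n$ and $R=2\alpha$ proves a).

For b), group the poor patterns into dyadic classes $\delta\le\delta_i(\sigma)<2\delta$. There are at most $\log_2(10\sqrt n)\le10m$ classes, since $n\le im\le m^2$. Within a class take $\alpha=\min\{4\sqrt m/\delta,\,25\sqrt n\}$. By Lemma \ref{scale} b), the points $2\alpha u_\sigma$ are covered by $e^{2m}$ balls of radius $K\alpha(\delta+\sqrt{m/n})\le K\sqrt m$. Each ball accounts for at most $e^{Km}$ patterns.
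\end{proof}

\begin{proof}[Proof of Theorem \ref{thm gaussian}]
\emph{Part i).} Put $A=2e^{8K_0}$. We may assume $p\ge A$, since the claim is trivial for bounded $p$. Choose $k=\min\{s,\lfloor p/A\rfloor\}$ and let $L=\log(p/(2k))\ge8K_0$. Then $k\ge s/(2A)$ and $3L\ge\log(ep/s)$, so it suffices to prove $n\ge ck^2L$.

Call a random pattern $\sigma$ of fixed dimension $j\le k$ \emph{$H$-spread} if
\[
\PP[U_\sigma\subset V]\le e^{-H}\qquad\text{for every subspace $V$ with }\dim V\le k .
\]
It then takes each value with probability at most $e^{-H}$. Lemma \ref{count} a) gives
\begin{equation}\label{ceiling}
H\le K_0n .
\end{equation}

We start from $\{0\}$ and take $j_0=\lceil k/2\rceil$ random steps. At a pattern $\rho$, the vectors $\xi_{\rho\tau}$ span $U_\rho^\perp$, because they are the facet normals of the polytope $F_\rho$. Fix a basis among them, which has at least $p/2$ elements, and choose one element uniformly. At most $k$ of them lie in a given $V$. The final pattern thus satisfies $\PP[U_\sigma\subset V]\le(2k/p)^{j_0}$, so it is $H_0$-spread with $H_0=kL/2$.

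Now let $\sigma$ be $H$-spread of dimension $j$, with $H\ge H_0$. Put
\[
m=\frac{H}{2K_0}\ge2k,\qquad i=\Big\lceil\frac nm\Big\rceil\le\frac{4K_0n}{H},
\]
where the last bound uses (\ref{ceiling}). Suppose $j+i\le k$. By Lemma \ref{count} b), $\sigma$ is $(i,m)$-poor with probability at most $e^{-H/2}\le1/2$. Condition on its not being poor. Given $\sigma$, draw $g$ conditioned on the event that some $\tau\ge\sigma$ of dimension $j+i$ has $|P_\tau g|>3\sqrt m$. This event has probability above $1/2$. Select such a $\tau$. If $U_\tau\subset V$, then $U_\sigma\subset V$ and $|P_Vg|>3\sqrt m$, where $P_V$ projects onto $V$. Therefore
\[
\PP[U_\tau\subset V]\le2e^{-H}\cdot2e^{-2m}\le e^{-H-m}.
\]
We have multiplied $H$ by $1+1/(2K_0)$ at the cost of $i$ dimensions.

By (\ref{ceiling}), this cannot be repeated indefinitely, so at some stage $j+i>k$. The increments $i$ up to and including that stage sum to at least $k-j_0+1\ge k/2$. Hence
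\[
\frac k2\le\frac{4K_0n}{H_0}\sum_{l\ge0}\Big(1+\frac1{2K_0}\Big)^{-l}\le\frac{Kn}{kL},
\]
as required.

\emph{Part ii).} Choose $k=p-1$ and $i=m=p$, and consider the $N$ patterns of dimension $p$. If $\delta\le\delta_p(\sigma)$, then Lemma \ref{scale} c) gives $\PP[u_\sigma+\delta g/(3\sqrt p)\in\sigma]\ge3^{-p}$. Also $\PP[|g|>3\sqrt p]\le e^{-2p}\le3^{-p}/2$, and the density of $g$ is at most $1$. So the part of $\sigma$ within distance $\delta$ of $u_\sigma$ has volume at least $(c\delta/\sqrt p)^p$. These patterns have disjoint interiors. A ball of radius $R\ge\delta$ therefore contains $u_\sigma$ for at most $(KR/\delta)^p$ of them with $\delta_p(\sigma)\ge\delta$.

Let $\Lambda=1+\sqrt n/p$. Taking the unit ball shows that at most $(K\Lambda)^p$ patterns have $\delta_p(\sigma)\ge1/\Lambda$. The others have
\[
\tfrac1{10}\sqrt{p/n}\le\delta_p(\sigma)\le p/\sqrt n ,
\]
so they fall into at most $K\log p$ dyadic classes $\delta\le\delta_p(\sigma)<2\delta$. By Lemma \ref{scale} b), each class is covered by $e^{2p}$ balls of radius $K\Lambda\delta$. In total $N\le(K\Lambda)^p$. Part i) gives $n\ge cp^2$, so $\Lambda\le K\sqrt n/p$, and the claim follows.
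\end{proof}

\section{Examples}

\subsection{Generalized Lasso}

\begin{example}[Lasso]
The centers are the sign vectors and all heights equal $1$, so $t_s(f)=1/\sqrt{s+1}$. Let $\Sigma=\Id$ and $n\ge Ks^2\log(ep/s)$. The singular value bound and a union bound show that, with probability at least $3/4$, all principal submatrices of $C_n-\Id$ of order $s+1$ have norm below $1/\sqrt{s+1}$. Proposition \ref{formula} then gives $\IR_s(C_n)$. Hence Theorem \ref{thm gaussian} i) is sharp for all $s$ and $p$.
\end{example}

Within the Generalized Lasso family, Lasso is exactly optimal.

\begin{proposition}
If $f(\beta)=\|A\beta\|_1$ with $A$ of rank $p$, then $t_s(f)\le1/\sqrt{s+1}$.
\end{proposition}
\begin{proof}
Assume $t=t_s(f)>0$. Take a pattern space $U$ of dimension $k=s+1$. The rows of $A$ that do not vanish on $U$ define hyperplanes, which cut $U$ into patterns. Choose $k$ of them with independent unit normals $z_l\in U$. By averaging over signs, orient them so that $|\sum_lz_l|^2\le k$. Some pattern $\tau$ spanning $U$ lies on the positive side of all $k$ hyperplanes. It contains the ball in $U$ of radius $t$ around $u_\tau$, so $kt\le\sum_l\langle z_l,u_\tau\rangle\le\sqrt k$.
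\end{proof}

We can also measure the robustness of the concavification in \cite{HWBK}.

\begin{proposition}[Concavified Fused Lasso]
Let $f(\beta)=\sum_{i<p}a_i|\beta_{i+1}-\beta_i|+a\sum_i|\beta_i|$. For all positive weights, $t_{p-1}(f)\le7p^{-5/2}$. For $a_i=i(p-i)$ and $a=p^2$, we have $t_{p-1}(f)\ge0.9\,p^{-5/2}$.
\end{proposition}
\begin{proof}
Set $a_0=a_p=0$, and let $s_i$ be the sign of $\beta_{i+1}-\beta_i$. On a nonzero cluster $\{i+1,\dots,j\}$, the center equals $\pm a+(s_ia_i-s_ja_j)/(j-i)$, where $\pm$ is the sign of the cluster.

Suppose the tolerance is positive. On the pattern $0<\beta_1<\dots<\beta_p$ we have $|\mu|\ge a\sqrt p$, and merging two neighbors has height $(2a_i-a_{i-1}-a_{i+1})/\sqrt2$. Let $\Delta/\sqrt2>0$ be the least of these heights. By concavity, $a_i\ge\Delta\,i(p-i)/2$. Applying (\ref{centered}) to a positive signal with a strict local minimum at $i$ gives $a>a_{i-1}+a_i$. So $a\ge\Delta p^2/9$, and Proposition \ref{formula} yields the upper bound.

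For the lower bound, note that a facet of a pattern arises by sending one cluster to zero or by merging two adjacent clusters of equal sign. The first kind has height at least $a-2\max a_i\ge p^2/2$. For the second kind, with cluster boundaries $i<j<l$, the two values of the center are correctly ordered and differ by at least
\[
\frac{a_j-a_i}{j-i}+\frac{a_j-a_l}{l-j}=l-i\ge2 .
\]
All heights are thus at least $\sqrt2$, and all centers have norm at most $\frac32p^{5/2}$.
\end{proof}

\subsection{SLOPE}

\begin{example}
Let $f(\beta)=\sum_i\lambda_i|\beta|_{(i)}$ with $\lambda_1>\dots>\lambda_p>0$. On each nonzero cluster, the absolute value of the center is the mean $\bar\lambda$ of the weights assigned to that cluster. Merging consecutive clusters of sizes $m,m'$ has height $\sqrt{mm'/(m+m')}\,(\bar\lambda-\bar\lambda')$. Sending the lowest cluster to zero has height $\sqrt m\,\bar\lambda$. The least height and the largest center both occur at patterns of dimension $p$, so
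\[
t_{p-1}(f)=\frac{\min\{\lambda_p,\ \min_i(\lambda_i-\lambda_{i+1})/\sqrt2\}}{(\lambda_1^2+\dots+\lambda_p^2)^{1/2}}.
\]
This is maximized by the linear weights $\lambda_i=1+\sqrt2(p-i)$, with value $(1+o(1))\sqrt{3/2}\,p^{-3/2}$.
\end{example}

\begin{example}[Between Lasso and SLOPE]
For $1\le b\le p$, split the coordinates into blocks of size $b$, the last possibly smaller. Let $f$ be the sum over blocks of SLOPE norms, with weights $r,r-1,\dots,1$ on a block of size $r$. Then $N=2^p\prod r!$, so $N^{1/p}$ is of order $b$. A step changes only one block. Hence all heights are at least $1/\sqrt2$, all centers have norm at most $b\sqrt p$, and
\[
t_{p-1}(f)\ge\frac1{b\sqrt{2p}}\ge c\,p^{-1/2}N^{-1/p}.
\]
For $\Sigma=\Id$ and $n\ge Kp^2b^2$, the singular value bound gives $\|C_n-\Id\|<t_{p-1}(f)$ with probability at least $3/4$. So the dependence on $N$ in both theorems is sharp in this range. For $b=p$, linear weights succeed with $Kp^4$ observations. By Theorem \ref{thm gaussian}, no strictly decreasing positive weights succeed with fewer than $cp^4$.
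\end{example}

\subsection{The simplex}

\begin{example}
Let $v_1,\dots,v_{p+1}$ form a regular simplex centered at $0$. If $\dim\tau=j$, then $|\mu_\tau|^2$ is proportional to $j/(p+1-j)$, so
\[
\frac{h_{\rho\tau}^2}{|\mu_\tau|^2}=\frac{p+1}{j(p+2-j)} .
\]
Thus $t_{p-1}(f)=(2+o(1))/\sqrt p$. The constant $3$ in Theorem \ref{thm fixed} cannot be replaced by any number below $2$.
\end{example}

\section{Discussion}

The square-root barrier of Lasso applies to every polyhedral regularizer, whatever its patterns, and refining the patterns costs a further factor $N^{1/p}$. These results concern one-step estimators and the simultaneous recovery of all patterns up to a given dimension. They support the use of the two-step procedures in \cite{GSST,HWBK}, since no polyhedral penalty fixed in advance can match their independence of the covariance.

Polyhedrality cannot be dropped. Consider the nested group norm $\sum_jw_j|(\beta_j,\dots,\beta_p)|$ of \cite{ZRY}. At a signal whose last nonzero coordinate is $j<p$, the pattern space $U$ is spanned by the first $j$ coordinates. The subdifferential contains a ball in $\mu+U^\perp$ of radius $w_{j+1}$ around its center $\mu$, and $|\mu|\le w_1+\dots+w_j$. If $C$ has condition number at most $\kappa$, then $|C\nu-\mu|\le\kappa|\mu|$. So weights with $w_{j+1}>\kappa(w_1+\dots+w_j)$ give irrepresentability at every signal for all such $C$.

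Several questions remain open. We have not treated the additional smooth term allowed in \cite{HWBK}. We do not know whether the bounds are attained when $N^{1/p}$ is much larger than $p$. We conjecture that the regular simplex maximizes $t_{p-1}$ among polyhedral regularizers, and that Lasso maximizes it among polyhedral norms.

\appendix
\section{Appendix}\label{appendix}

\subsection{Sudakov bound for quadratic forms}

The argument combines a soft maximum with Gaussian integration by parts, as in \cite{Ch,NPV}.

\begin{proof}[Proof of Lemma \ref{chaos}]
View $Z_a=\sqrt n\operatorname{tr}(C_nT_a)$ as a function of $X$. It is centered, harmonic and homogeneous of degree two, with $\nabla Z_a=2XT_a/\sqrt n$. Integration by parts gives $\E[Z_a\psi]=\frac12\E\langle\nabla Z_a,\nabla\psi\rangle$ for smooth $\psi$ with polynomially bounded gradient. Take $\psi=\pi_a:=e^{\theta Z_a}/\sum_be^{\theta Z_b}$ with $\theta>0$, and sum over $a$. With $w=\E\max_aZ_a>0$, we get
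\begin{equation}\label{gibbs}
w\ge\E\sum_a\pi_aZ_a=\frac\theta4\,\E\sum_{a,b}\pi_a\pi_b\|\nabla Z_a-\nabla Z_b\|_F^2 .
\end{equation}

For fixed $T\ne0$, the ratio $\|XT\|_F^2/\|T\|_F^2$ is a convex combination of $\chi_n^2$ variables. Its moment generating function is therefore at most that of $\chi^2_n$. By Chernoff's bound, it is below $n/2$ with probability at most $e^{-n/11}$. Since $M^2e^{-n/11}\le1/4$, with probability at least $3/4$ all terms with $a\ne b$ in (\ref{gibbs}) satisfy $\|\nabla Z_a-\nabla Z_b\|_F^2\ge2\eta^2$.

Let $\bar Z$ be the average of the $Z_a$. Jensen's inequality gives $\max_a\pi_a\le e^{\theta(\max_aZ_a-\bar Z)}/M$. Choose $\theta=\log(M/2)/(4w)$. By Markov's inequality, with probability at least $3/4$ we have $\max_a\pi_a\le1/2$, and then $\sum_{a\ne b}\pi_a\pi_b\ge1/2$. Both events hold with probability at least $1/2$, so (\ref{gibbs}) yields $w\ge\theta\eta^2/8$. Thus
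\[
w^2\ge\eta^2\log(M/2)/32\ge\eta^2(\log M)/64 .
\]

Finally, $\E\exp(\|XT_a\|_F^2/4)\le2^{n/2}$ implies $\E\max_a\|XT_a\|_F^2\le4\log M+2n\log2\le2n$. The Gaussian Poincar\'e inequality gives $\operatorname{Var}(\max_aZ_a)\le8$, and Chebyshev's inequality completes the proof.
\end{proof}

\subsection{Gaussian measure of a centered polyhedron}

\begin{proof}[Proof of Lemma \ref{rogers}]
Put $r=D/\sqrt i$. For a face $F$ of codimension at most $i$, let $g_F=g-\Pi_Fg$ be the component of $g$ parallel to $F$, and let
\[
b(F)=\inf\{b>0:\ x_F+g_F/b\in F\}.
\]
This is finite by condition 1. We must show that $b(G)\le B/D+1/r$ with probability at least $3^{-i}$.

Build a chain of faces, starting from $F_0=G$. Stop at $F_l$ if $|x_{F_l}|\ge D$ or $b(F_l)=0$. Otherwise the ray from $x_{F_l}$ in direction $g_{F_l}$ leaves $F_l$ through an almost surely unique facet $F_{l+1}$. Write $x_{F_l}-x_{F_{l-1}}=h_l\xi_l$ with $h_l>0$ and $|\xi_l|=1$. The $\xi_l$ are orthonormal, and $h_l\ge r$ by condition 2. The chain therefore stops after $d\le i$ steps.

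Put $y_l=\langle\xi_l,g\rangle/h_l$ and $b=b(F_d)$. The ray in $F_{l-1}$ leaves through $F_l$ exactly when $y_l>0$ and $x_{F_l}+g_{F_l}/y_l\in F_l$, and in that case $b(F_{l-1})=y_l$. Up to a null set, the event that a given possible chain occurs is thus
\begin{equation}\label{chain}
y_1\ge\dots\ge y_d\ge b,
\end{equation}
together with $b=0$ if $|x_{F_d}|<D$. On this event,
\[
b\,|x_{F_d}|\le\Big(\sum_lh_l^2y_l^2\Big)^{1/2}=|\Pi_{F_d}g| .
\]
By condition 3, $\PP[b\le B/D]\ge1/2$.

Now condition on the chain and on $g_{F_d}$, which determines $b$. If $d=0$, then $b(G)=0$. Otherwise, by (\ref{chain}), the vector $z=(y_l-b)_{l\le d}$ has density proportional to
\[
\exp\Big(-\frac12\sum_lh_l^2(z_l+b)^2\Big)=e^{-r^2|z|^2/2}\,\psi(z)\qquad\text{on }\{z_1\ge\dots\ge z_d\ge0\}.
\]
Here $\psi$ is bounded and nonincreasing in each coordinate, since $h_l\ge r$ and $b\ge0$. Without the factor $\psi$, this is the law of the decreasing rearrangement of $|g_1|/r,\dots,|g_d|/r$, for independent standard normal $g_l$. Harris's inequality states that two bounded, coordinatewise nonincreasing functions of independent variables are nonnegatively correlated. We apply it to $\psi(z)$ and the indicator of $\{z_1\le1/r\}$, as functions of $|g_1|,\dots,|g_d|$. The conditional probability of $z_1\le1/r$ is then at least $\PP[|g_1|\le1]^d\ge(2/3)^i$. Since $b(G)=b+z_1$,
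\[
\PP[b(G)\le B/D+1/r]\ge\tfrac12(2/3)^i\ge3^{-i}. \qedhere
\]
\end{proof}

\end{document}
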